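# Approximate Optimality in Multipartite Ranking with Arbitrary Costs

Claude

*Autonomous unpublished manuscript*

### Abstract

In multipartite ranking, a closed-form Bayes ranking function is known when there are three labels or when the misranking costs satisfy an algebraic identity. We extend this result to all positive costs. Let $\Delta\ge1$ be the largest factor by which the identity fails on four labels. We give an explicit function of the conditional label probabilities whose risk is at most $\Delta^2$ times the Bayes risk, for every distribution and any number of labels. At $\Delta=1$ it gives the known optimal ranking. For monotone costs, the factor is also at most $2+45\Delta/4$. Conversely, whatever the costs, no function of the conditional probabilities alone guarantees a factor below $(1+\Delta^{1/4})/2$. Among monotone costs, both exponents, $1$ and $1/4$, are best possible.

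## 1 Introduction

Product ratings, relevance grades and stages of a disease are ordinal responses, and a common task is to order new instances by the response they are likely to have. Multipartite ranking evaluates an ordering by charging a cost for each misordered pair. The cost depends on the two labels, so that confusing distant labels can count for more than confusing adjacent ones.

With two labels, sorting by the conditional probability of the higher label is optimal (Clémençon et al. 2008). With more labels, Clémençon et al. (2013) obtained optimal ranking functions under a likelihood ratio monotonicity assumption on the distribution. Uematsu and Lee (2013) restricted the costs instead. They showed that a ratio of two weighted sums of conditional probabilities is optimal when there are three labels or the costs satisfy an identity, later called the scale condition. Linear costs satisfy it, but squared costs and equal costs on four or more labels do not. Lukasik et al. (2025) rely on this theorem and note the lack of a tractable solution for other costs. They also give asymptotically optimal scores for equal costs under distributional assumptions.

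Our goal is to remove the scale condition without restricting the distribution. We show that a single four-label quantity $\Delta$ governs how close a function of the conditional probabilities can come to the Bayes risk. The bounds do not depend on the number of labels, and for monotone costs their exponents are sharp.

Several ideas come from earlier work. The difference between the expected costs of the two orders of a pair is a skew-symmetric bilinear utility (Fishburn 1982). Transitivity reduces such a utility to a ratio of linear forms (Chew 1983, Fishburn 1983), which essentially gives the qualitative necessity of the scale condition. Our converse is a quantitative version of that fact. Our score is an M-functional, a discrete form of the implicit mean of Fishburn (1986), and $\Delta$ resembles the cross-ratio condition of Ahlfors (1963). For equal costs, the strength of preference cycles is the classical subject of nontransitive dice (Usiskin 1964, Trybuła 1965).

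Constant-factor guarantees are familiar in rank aggregation, as is the device of charging a pair to a triple (Ailon et al. 2008, Coppersmith et al. 2010). Those algorithms use the whole set of instances and assume probability or triangle constraints on the pairwise weights. Here each instance is scored separately, and neither constraint is assumed.

Section 2 reviews the setting. Section 3 states the main theorem and its sharpness, Section 4 relates it to regression, and Section 5 concludes. Proofs are in the Appendix.

## 2 Review of Multipartite Ranking

Let $(X,Y)$ and $(X',Y')$ be independent and identically distributed on $\mathcal X\times\{1,\dots,K\}$, with $P(Y>Y')>0$. Let $p(x)$ be the vector with entries $p_y(x)=P(Y=y\mid X=x)$, and let $e_y$ be the $y$th unit vector. For $j<i$, ranking label $j$ above label $i$ costs $c_{ji}$. We assume $c_{ji}>0$ throughout, and we set $c_{ij}=c_{ji}$ and $c_{ii}=0$.

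The expected cost of placing an instance with vector $p$ below one with vector $q$ is
$$C(p,q)=\sum_{j<i}c_{ji}\,p_iq_j .$$
With $l_0(s)=I(s<0)+\frac12I(s=0)$, the risk of a measurable ranking function $f$ is $R_0(f;\mathbf c)=W(f)/P(Y>Y')$, where
$$W(f)=E\big[C(p(X),p(X'))\,l_0(f(X)-f(X'))\big].$$

**Theorem 1** (Uematsu and Lee 2013, Theorem 3). *Suppose that $K=3$, or that*
$$c_{1K}c_{ji}=c_{1i}c_{jK}-c_{1j}c_{iK}\quad\text{for all } j<i. \tag{1}$$
*Then $f_0^*(x)=\sum_yc_{1y}p_y(x)\big/\sum_yc_{yK}p_y(x)$ minimizes $R_0(\cdot\,;\mathbf c)$.*

### 2.1 Pointwise Scores

The value $f_0^*(x)$ depends on the distribution only through $p(x)$. We call a Borel function $\phi$ on the probability simplex a *pointwise score*. Its *factor* $\rho(\phi;\mathbf c)$ is the least $\rho$ such that
$$R_0(\phi\circ p;\mathbf c)\le\rho\,R_0(f;\mathbf c)$$
for all distributions and all ranking functions $f$, and is infinite if there is no such $\rho$. The competitor $f$ may depend on the whole distribution. Put $\rho(\mathbf c)=\inf_\phi\rho(\phi;\mathbf c)$. Theorem 1 gives $\rho(\mathbf c)=1$ under (1).

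It is convenient to allow nonzero, nonnegative vectors $p(x)$ that do not sum to one, with $\phi$ constant along rays. Moving the sum into the measure on $\mathcal X$ and normalizing produces a genuine distribution and multiplies $W$ by a constant. In particular, *reweighting* the costs to $w_jw_ic_{ji}$, with all $w_y>0$, amounts to replacing $p_y$ by $w_yp_y$. It leaves $\rho(\mathbf c)$ unchanged.

## 3 Extension to Arbitrary Costs

For labels $j<k<l<i$, define
$$\chi_{jkli}=\frac{c_{jk}c_{li}+c_{ji}c_{kl}}{c_{jl}c_{ki}},\qquad \Delta=\max_{j<k<l<i}\max\{\chi_{jkli},\,1/\chi_{jkli}\},$$
with $\Delta=1$ when $K\le3$. Reweighting does not change $\Delta$.

We call the costs *monotone* if $c_{kl}\le c_{ji}$ whenever $j\le k<l\le i$. Any positive nondecreasing function of the distance between labels gives monotone costs.

To define the score, let $u_y(t)$, for $t\in[1,K]$, be the piecewise linear interpolation of the values $u_y(k)=c_{yk}$ at the integers. Put
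$$\psi_y(t)=\operatorname{sgn}(y-t)\,u_y(t),\qquad \phi_{\mathbf c}(p)=\min\Big\{t\in[1,K]:\sum_yp_y\psi_y(t)\le0\Big\}. \tag{2}$$
The sum is continuous in $t$, nonnegative at $1$ and nonpositive at $K$. Thus $\phi_{\mathbf c}(p)$ is its first root. The score is lower semicontinuous, hence Borel.

The sum in (2) equals $C(p,r_t)-C(r_t,p)$, where $r_t$ is the piecewise linear interpolation of $e_1,\dots,e_K$. So $\phi_{\mathbf c}(p)$ is the first point of the label scale at which ranking the instance above and ranking it below cost the same.

**Theorem 2.** *Let $f^*_{\mathbf c}(x)=\phi_{\mathbf c}(p(x))$.*

*(i) For all costs, all distributions and every ranking function $f$,*
$$R_0(f^*_{\mathbf c};\mathbf c)\le\Delta^2\,R_0(f;\mathbf c).$$

*(ii) If the costs are monotone, or become monotone after reweighting, then also*
$$R_0(f^*_{\mathbf c};\mathbf c)\le\Big(2+\frac{45}{4}\Delta\Big)R_0(f;\mathbf c).$$

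*(iii) For all costs, every pointwise score $\phi$ satisfies $\rho(\phi;\mathbf c)\ge\frac12(1+\Delta^{1/4})$.*

Theorem 1 is the case $\Delta=1$. Indeed, $\Delta=1$ implies (1) through the quadruples $1<j<i<K$, and (1) is trivial if $j=1$ or $i=K$. Conversely, (1) says that $c_{1K}c_{ji}=\det(z_j,z_i)$ for $z_y=(c_{yK},c_{1y})$, and the Plücker identity then gives $\Delta=1$.

In this case the sum in (2) vanishes exactly when $\sum_yp_yz_y$ is parallel to $\sum_y(r_t)_yz_y$. The first vector has slope $f_0^*$, and the slope of the second increases strictly with $t$. Hence $f^*_{\mathbf c}$ and $f_0^*$ induce the same ordering.

Parts (i) and (iii) show that a family of cost schemes admits a bounded factor if and only if $\Delta$ is bounded on it. They also show that $\rho(\mathbf c)-1$ has exact order $\Delta-1$ as $\Delta\to1$, uniformly in $K$.

Part (i) is proved one pair of instances at a time, but part (ii) cannot be. To see this, take $K=5$, with cost $1$ for adjacent labels and $\lambda>1$ otherwise, so that $\Delta\le\lambda+1$. The vectors $p=e_1+\lambda e_4$ and $q=\lambda e_2+e_5$ both have score $3$, yet $C(p,q)/C(q,p)=\lambda^2/3$. The proof of (ii) shows that such pairs force every competitor to incur costs on other pairs.

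### 3.1 Sharpness of the Exponents

For monotone costs, Theorem 2 gives
$$\tfrac12\Delta^{1/4}\le\rho(\mathbf c)\le14\,\Delta .$$
Both ends are attained up to absolute constants.

**Theorem 3.**

*(i) For every $\Delta_0\ge2$ there are $K$ and monotone costs with $\Delta=\Delta_0$ and $\rho(\mathbf c)\ge\Delta/2$.*

*(ii) Let $K=4$ and $\Delta_0\ge17$. If $c_{14}=\Delta_0-1$ and all other costs are $1$, then $\Delta=\Delta_0$ and $\rho(\mathbf c)\le8\Delta^{1/4}$.*

In particular, no other pointwise score can replace the linear bound of Theorem 2(ii) by one of smaller order.

## 4 Relation to Regression

### 4.1 Convex Risk Minimization

For monotone costs each $\psi_y$ is nonincreasing. The itemwise loss
$$\ell(y,t)=\int_t^y\psi_y(s)\,ds$$
is therefore convex in $t$, and $f^*_{\mathbf c}(x)$ minimizes $E[\ell(Y,t)\mid X=x]$. The ranking function is thus the target of a scalar convex regression.

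For any costs, one may also insert a fixed estimate $\hat p$ into (2). Let $\delta=\frac12(\max c_{ji})\,E\|\hat p(X)-p(X)\|_1$. Replacing $p$ by $\hat p$ changes each $W(f)$ by at most $\delta$. Applying Theorem 2 to the distribution defined by $\hat p$ gives
$$W(\phi_{\mathbf c}\circ\hat p)\le\rho\,W(f)+(1+\rho)\delta,$$
where $\rho$ is any factor provided by that theorem.

### 4.2 Metric and Power Costs

Two common families of costs allow better constants.

**Theorem 4.**

*(i) If the costs are monotone and satisfy the triangle inequality, then $\rho(\phi_{\mathbf c};\mathbf c)\le4$.*

*(ii) Let $c_{ji}=(s_i-s_j)^\alpha$, where $s_1<\dots<s_K$ and $\alpha>0$. The score $\arg\min_z\sum_yp_y|s_y-z|^{1+\alpha}$ has factor at most $3^{|1-\alpha|}$.*

*(iii) Let $c_{ji}=(i-j)^\alpha$ with $\alpha>0$, and let $K\ge2n+2$ for an integer $n\ge1$. Every score of the form $\phi(p)=\sum_ys_yw_yp_y/\sum_yw_yp_y$, with real $s_y$ and positive $w_y$, satisfies*
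$$\rho(\phi;\mathbf c)^5\ge2^{-\alpha}n^{|1-\alpha|}.$$

At $\alpha=1$, part (ii) is the known optimality of the conditional mean. Up to an increasing transformation, the scores in (iii) include the optimal function of Theorem 1 for every cost scheme satisfying (1). For $\alpha\ne1$ their factors tend to infinity with $K$, although $\Delta\le2^{|1-\alpha|}$. So our bounds cannot be obtained by applying Theorem 1 to an approximating cost scheme.

## 5 Conclusion

The optimality theorem for multipartite ranking extends to all positive costs, with a factor controlled by four labels at a time. For monotone costs, the best factor ranges between the orders $\Delta^{1/4}$ and $\Delta$, and both orders occur.

Two questions remain. The constant in the linear bound is determined only to lie between $1/2$ and $45/4$. For costs that no reweighting makes monotone, we have proved the bound $\Delta^2$ but not a linear one.

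## Appendix

### Two Lemmas

Fix $t\in[1,K]$ and write $u_y=u_y(t)$, which is positive for $y\ne t$. On the labels other than $t$, define
$$d(y,y')=\frac{c_{yy'}}{u_yu_{y'}}.$$
Let $\prec$ be the order that lists the labels above $t$ increasingly, followed by the labels below $t$ increasingly.

**Lemma 1.** *If $a\preceq b\preceq h$, then $\Delta^{-1}d(a,h)\le d(a,b)+d(b,h)\le\Delta\,d(a,h)$.*

*Proof.* We may assume that the three labels are distinct. After multiplication by $u_au_bu_h$, the claim compares $c_{ab}u_h+c_{bh}u_a$ with $c_{ah}u_b$. Both are linear in $u$, so it suffices to treat $u_y=c_{yk}$ for $k\in\{\lfloor t\rfloor,\lceil t\rceil\}$.

If $k\notin\{a,b,h\}$, then $k,a,b,h$ is a cyclic shift of an increasing sequence. The ratio of the two expressions is then the value of $\chi$ on these four labels. Otherwise $t$ is not an integer, and $k=a$ or $k=h$, because $\lceil t\rceil$ is first and $\lfloor t\rfloor$ is last under $\prec$. The two expressions are then equal. □

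The next lemma is the standard decomposition of a centered distribution into two-point distributions. For $j<t<i$, put $v_{ji}=e_j/u_j+e_i/u_i$.

**Lemma 2.** *If $\sum_yp_y\psi_y(t)\ge0$, then $p$ is a nonnegative combination of the $v_{ji}$ and the $e_k$ with $k\ge t$. If the sum is zero, no $e_k$ with $k>t$ is needed.*

*Proof.* Let $S^+=\sum_{i>t}p_iu_i$ and $S^-=\sum_{j<t}p_ju_j$, so that $S^-\le S^+$. The case $S^+=0$ is trivial. Otherwise give $v_{ji}$ the coefficient $p_ju_jp_iu_i/S^+$. What remains is $(1-S^-/S^+)p_i$ at each $i>t$, together with $p_t$ if $t$ is a label. □

### Proof of Theorem 2(i)

Every $f$ satisfies
$$W(f)\ge\tfrac12E\min\{C(p(X),p(X')),\,C(p(X'),p(X))\}. \tag{3}$$
It therefore suffices to show that $\phi_{\mathbf c}(p)\le\phi_{\mathbf c}(q)$ implies $C(p,q)\le\Delta^2C(q,p)$.

At $t=\phi_{\mathbf c}(p)$ we have $\sum_yp_y\psi_y(t)=0\le\sum_yq_y\psi_y(t)$. By bilinearity, we need only check the vectors given by Lemma 2.

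Suppose first that $t$ is a label and one of the vectors is $e_t$. Then $C(e_t,e_k)=0$ for $k\ge t$, and $C(e_t,v_{ji})=C(v_{ji},e_t)=1$.

Next let $p=v_{ji}$ and $q=e_k/u_k$ with $k>t$. Then
$$C(p,q)=d(k,i)\,I(k<i),\qquad C(q,p)\ge d(k,j). \tag{4}$$
When $k<i$ we have $k\prec i\prec j$, so Lemma 1 bounds the ratio by $\Delta$.

Finally, let $v=v_{ji}$ and $v'=v_{j'i'}$. We bound the ratio of the two costs in both directions, so we may assume $i'\le i$. If $j'\le j$, then
$$C(v,v')=d(i',i)+d(i,j')+d(j',j),\qquad C(v',v)=d(i',j). \tag{5}$$
If $j<j'$, then
$$C(v,v')=d(i',i)+d(i,j'),\qquad C(v',v)=d(i',j)+d(j,j'). \tag{6}$$
In each case the two costs are the $d$-lengths of two $\preceq$-increasing paths with common endpoints $a\prec h$. The numbers of steps are three and one, or two and two. By Lemma 1, a path with $n$ steps has length within a factor $\Delta^{n-1}$ of $d(a,h)$. The ratio therefore lies in $[\Delta^{-2},\Delta^2]$. □

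### Proof of Theorem 2(ii)

Reweighting changes the path of rays through $r_t$ only by an increasing reparametrization. By Section 2.1 we may therefore assume that the costs are monotone. Then $u_y$ is nonincreasing on $[1,y]$ and nondecreasing on $[y,K]$. Write $t(x)=f^*_{\mathbf c}(x)$. We use only the fact that $t(x)$ is a root of the sum in (2).

*Step 1: removing ties.* Adjoin to $X$ a uniform variable $\xi$ on $[0,1]$, independent of $(X,Y)$. Replace a ranking function $h$ by
$$P\{h(X')<h(x)\}+\xi\,P\{h(X')=h(x)\}.$$
This breaks ties at random, preserves the risk, and gives a uniformly distributed score. Let $g$ be the function obtained from $t(\cdot)$, and keep the name $f$ for the one obtained from $f$. Then $g(x)<g(x')$ implies $t(x)\le t(x')$.

We will use the probability integral transform in the following form.

(U) If $\nu\ll P_X$ is a finite measure and $h\in\{\pm f,\pm g\}$, then $z\mapsto\nu\{h<h(z)\}$ carries $\nu$ to Lebesgue measure on $[0,\nu(\mathcal X)]$.

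*Step 2: isolating the outer terms.* Let $g(x)<g(x')$, and write $t=t(x)$, $t'=t(x')$, $p=p(x)$ and $q=p(x')$. The sum in (2) is nonincreasing in its argument. Hence $C(p,e_j)\le C(e_j,p)$ for $j\ge t$, and $C(e_i,q)\le C(q,e_i)$ for $i\le t'$.

It follows that the terms $c_{ji}p_iq_j$ of $C(p,q)$ with $j\ge t$ sum to at most $C(q,p)$, and so do those with $i\le t'$. Therefore
$$C(p,q)\le2C(q,p)+D(x,x'),\qquad D(x,x')=\sum_{j<t,\ i>t'}c_{ji}p_iq_j .$$
Pairs on which $f$ and $g$ agree cost the same under both. With $\mathcal I=\{(x,x'):g(x)<g(x'),\ f(x)>f(x')\}$, we get
$$W(g)\le2W(f)+\iint_{\mathcal I}D\,dP_X\,dP_X. \tag{7}$$

*Step 3: an inequality for three instances.* Let $p^+(x)$ and $p^-(x)$ be the parts of $p(x)$ strictly above and strictly below $t(x)$. Put
$$m(x)=\sum_ip_i^+(x)\,u_i(t(x))=\sum_jp_j^-(x)\,u_j(t(x)).$$
Since $D(x,x')=0$ when $m(x)m(x')=0$, we work on $\{m>0\}$ with the finite measure $d\mu=m\,dP_X$. For signs $a$ and $b$, define
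$$\bar D(x,x')=\frac{D(x,x')}{m(x)m(x')},\qquad \bar C^{ab}(z,x)=\frac{C(p^a(z),p^b(x))}{m(z)m(x)},$$
and let $W^{ab}$ be the integral of $\bar C^{ab}(z,x)$ over $\{f(z)<f(x)\}$ with respect to $\mu\times\mu$. These integrals collect disjoint terms of $W(f)$, so
$$W^{++}+W^{+-}+W^{--}\le W(f). \tag{8}$$

Let $x,x'$ be as in Step 2, and let $g(z)>g(x)$. Take labels $j<t$, $i>t'$ and $k>t(z)$. Under the order $\prec$ at the point $t$, either $k\preceq i\prec j$ or $i\prec k\prec j$. In both cases Lemma 1 gives
$$d(i,j)\le\Delta\,[\,d(i,k)\,I(k>i)+d(k,j)\,].$$
Multiply by $u_i(t)u_j(t)u_k(t)\,p_i(x)p_j(x')p_k(z)$ and sum over these labels. Because $t\le t'$ and $t\le t(z)$, monotonicity gives
$$\sum_{k>t(z)}p_k(z)u_k(t)\ge m(z),\qquad \sum_{j<t}p_j(x')u_j(t)\le m(x'),\qquad \sum_{i>t'}p_i(x)u_i(t)\le m(x).$$
Dividing by $m(x)m(x')m(z)$, we obtain
$$\bar D(x,x')\le\Delta\,[\,\bar C^{++}(z,x)+\bar C^{+-}(z,x')\,]. \tag{9}$$

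*Step 4: averaging over the third instance.* For any pair $(x,x')$, define
$$A(x,x')=\{z:g(z)>g(x),\ f(z)<f(x')\},\qquad N(x,x')=\mu(A(x,x')),$$
$$M(x,x')=\mu\{z:g(z)<g(x'),\ f(z)>f(x)\}.$$
By (U), $N>0$ almost everywhere on $\mathcal I$. Let $\mathcal I_1=\mathcal I\cap\{M\le N,\ N>0\}$. For $(x,x')\in\mathcal I_1$ and $z\in A(x,x')$, put
$$\kappa(x,x',z)=\frac{45}{16}\,\frac{N(x,z)^{1/4}\,N(z,x')}{N(x,x')^{9/4}},$$
and put $\kappa=0$ otherwise. Wherever $\kappa>0$, inequality (9) holds and $f(z)<f(x')<f(x)$. We bound the integral of $\kappa$ in each variable.

Fix $(x,x')\in\mathcal I_1$, and draw $z$ from $\mu$ restricted to $A(x,x')$ and normalized. By (U), both
$$V_1=\frac{N(x,z)}{N(x,x')}\quad\text{and}\quad V_2=\frac{N(z,x')}{N(x,x')}$$
are uniform on $[0,1]$. The rearrangement inequality gives
$$\int\kappa\,d\mu(z)=\frac{45}{16}E\big[V_1^{1/4}V_2\big]\ge\frac{45}{16}\int_0^1v^{1/4}(1-v)\,dv=1. \tag{10}$$

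Next fix $(x,z)$ and put $n=N(x,z)$. We may assume $n>0$, since otherwise $\kappa=0$. Wherever $\kappa>0$, we have $N(x,x')\ge n$ and $\kappa\le\frac{45}{16}n^{1/4}N(x,x')^{-5/4}$. Apply (U) to $x'\mapsto N(x,x')$, with $\mu$ restricted to $\{g>g(x)\}$. This gives
$$\int\kappa\,d\mu(x')\le\frac{45}{16}\int_n^\infty n^{1/4}s^{-5/4}\,ds=\frac{45}{4}. \tag{11}$$

Finally fix $(x',z)$ and put $n=N(z,x')$, again assumed positive. Wherever $\kappa>0$, we have $N(x,x')\ge\max\{n,M(x,x')\}$ and $\kappa\le\frac{45}{16}\,n\,N(x,x')^{-2}$. Apply (U) to $x\mapsto M(x,x')$, with $\mu$ restricted to $\{g<g(x')\}$. This gives
$$\int\kappa\,d\mu(x)\le\frac{45}{16}\int_0^\infty\frac{n\,ds}{\max\{n,s\}^2}=\frac{45}{8}. \tag{12}$$

Multiply (9) by $\kappa$ and integrate. By (10)–(12) and Tonelli's theorem,
$$\iint_{\mathcal I\cap\{M\le N\}}\bar D\,d\mu\,d\mu\le\Delta\Big(\frac{45}{4}W^{++}+\frac{45}{8}W^{+-}\Big).$$

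Now reverse the order of the labels, replace $(f,g)$ by $(-f,-g)$, and exchange $x$ with $x'$. This preserves monotonicity, $\Delta$, $\mu$, $\mathcal I$, $D$ and $W^{+-}$. It exchanges $M$ with $N$ and $W^{++}$ with $W^{--}$. Hence
$$\iint_{\mathcal I\cap\{N\le M\}}\bar D\,d\mu\,d\mu\le\Delta\Big(\frac{45}{4}W^{--}+\frac{45}{8}W^{+-}\Big).$$
Adding the two bounds and using (8) shows that the integral in (7) is at most $\frac{45}{4}\Delta\,W(f)$. □

### Proof of Theorem 2(iii)

Consider two instances with vectors $p,q$ and masses $a,b>0$. The risk $W$, divided by $ab$, equals
$$\frac a{2b}C(p,p)+\frac b{2a}C(q,q)$$
plus the cost of the chosen order. The displayed quantity has infimum $\gamma=\sqrt{C(p,p)C(q,q)}$. Put
$$\Gamma(p,q)=\frac{C(p,q)+\gamma}{C(q,p)+\gamma}.$$
Comparison with the ranking that places $p$ above $q$ gives
$$\rho(\phi;\mathbf c)\ge\Gamma(p,q)\ \text{ if }\phi(p)<\phi(q),\qquad \rho(\phi;\mathbf c)\ge\frac{1+\Gamma(p,q)}2\ \text{ if }\phi(p)=\phi(q). \tag{13}$$

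There is nothing to prove if $\Delta=1$. Otherwise choose four labels attaining $\Delta$, rename them $1<2<3<4$, and put $r=\chi_{1234}^{1/4}$. Define
$$v_0=e_2,\qquad v_1=e_1+\sigma e_3,\qquad v_2=e_1+\tau e_4,\qquad \sigma=\frac{rc_{12}}{c_{23}},\qquad\tau=\frac{c_{12}}{rc_{24}}.$$
Since $C(v_0,v_0)=0$, we have $\Gamma(v_1,v_0)=\Gamma(v_0,v_2)=r$. Also,
$$Q:=\frac{C(v_2,v_1)}{C(v_1,v_2)}=\frac{\tau c_{14}+\tau\sigma c_{34}}{\sigma c_{13}}=\frac{r^{-2}c_{14}c_{23}+r^{-1}c_{12}c_{34}}{c_{13}c_{24}}.$$
Thus $Q\ge r^2$ if $r>1$, and $Q\le r^2$ if $r<1$. For this pair,
$$\gamma^2=\sigma c_{13}\cdot\tau c_{14}\le C(v_1,v_2)\,C(v_2,v_1),$$
so $\Gamma(v_2,v_1)$ lies between $\sqrt Q$ and $Q$.

Since $\Gamma(q,p)=1/\Gamma(p,q)$, one orientation of the triangle $v_0,v_1,v_2$ has $\Gamma\ge\Delta^{1/4}$ on all three edges. Some edge $(p,q)$ of this cycle has $\phi(p)\le\phi(q)$, and (13) completes the proof. □

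### Proof of Theorem 3

(i) Let $\lambda=\Delta_0-1$ and $K=2L$ with $L\ge2$. Put $c_{ji}=\lambda$ if $i-j>L$, and $c_{ji}=1$ otherwise. These costs are monotone. The first summand of $\chi_{jkli}$ lies in $(0,1]$ and the second lies in $[1/\lambda,\lambda]$. The labels $1,2,L+1,L+2$ give $\chi=1+\lambda$, so $\Delta=\Delta_0$.

Put $T=4\Delta+4$ and $\theta=T^{-2/(L-1)}$. For $1\le j\le L$, let $\tau_j=T\theta^{j-1}$ and $v_j=e_j+\tau_je_{j+L}$. For $j<k$,
$$C(v_k,v_j)=1+\lambda\tau_k+\tau_j\tau_k\ge(\lambda+2)\tau_k,\qquad C(v_j,v_k)=\tau_j,\qquad \gamma=\sqrt{\tau_j\tau_k}\in[\tau_k,\tau_j].$$
Hence
$$\Gamma(v_{j+1},v_j)\ge\theta\,\frac{\Delta+2}{2},\qquad \Gamma(v_1,v_L)=\frac{T+1}{3+\lambda/T}\ge\Delta+1.$$
For any $\phi$, either $\phi(v_{j+1})<\phi(v_j)$ for some $j$, or $\phi(v_1)\le\phi(v_L)$. In both cases (13) gives $\rho(\phi;\mathbf c)\ge\theta(\Delta+2)/2$. Since $\theta\to1$ as $L\to\infty$, this exceeds $\Delta/2$ for large $L$.

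(ii) Clearly $\Delta=\Delta_0$. Put $\eta=(\Delta-1)^{-1/4}\le\frac12$. After reweighting by $(\eta,\eta^{-1},\eta^{-1},\eta)$, we have $c_{14}=c_{23}=\eta^{-2}$, and the other costs equal $1$. We work with these costs.

Let $(s_1,s_2,s_3,s_4)=(-\eta,0,1,1+\eta)$, and score each instance by its mean $t=\sum_ys_yp_y/\sum_yp_y$. The construction in Lemma 2, with $u_y=|s_y-t|$, writes $p$ as a nonnegative combination of the vectors
$$(s_i-t)e_j+(t-s_j)e_i,\qquad j<i,\quad s_j\le t\le s_i,$$
with measurable coefficients. We say that such a vector has *type* $ji$. Split each instance into these components, keeping its values of $t$ and $f$. By bilinearity neither risk changes. Let $\mu_{ji}$ be the resulting finite measure of the scores of type $ji$.

Define
$$G_{ji}(t,t')=(\min\{t,t'\}-s_j)_+\,(s_i-\max\{t,t'\})_+,\qquad E_{ji}=\iint G_{ji}\,d\mu_{ji}\,d\mu_{ji}.$$
Each $G_{ji}$ is positive semidefinite, being a multiple of a Brownian bridge covariance extended by zero. Two instances of type $ji$ cost at least $c_{ji}G_{ji}(t,t')$ in either order, so
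$$W(f)\ge\tfrac12\sum_{j<i}c_{ji}E_{ji}. \tag{14}$$

Let $\tilde C$ be the form for the costs $\tilde c_{ji}=s_i-s_j$, which satisfy $\tilde c_{ji}\le2c_{ji}$. Take components $v,v'$ with scores $t\le t'$. Then $\tilde C(v,v')\le\tilde C(v',v)$, because the difference is a positive multiple of $t-t'$. With $H=v_4v'_1+v_3v'_2$, it follows that
$$C(v,v')\le\eta^{-1}\tilde C(v,v')+\eta^{-2}H\le2\eta^{-1}C(v',v)+\eta^{-2}H. \tag{15}$$

We have $H\le\tilde C(v,v')\le\tilde C(v',v)$. Moreover $\tilde c_{ji}\le\eta c_{ji}$ except for $ji=13$ and $ji=24$. Thus $H\le\eta C(v',v)$ unless both $H>0$ and $v_1v'_3+v_2v'_4>0$. This leaves four possibilities for the types of $(v,v')$.

- For $(14,13)$, we have $H=G_{13}(t,t')$.
- For $(24,14)$, we have $H=G_{24}(t,t')$.
- For $(23,24)$, we have $H=t(1+\eta-t')\le G_{23}(t,t')+\eta t$. If $t'\le\frac12$, then $\eta t\le G_{23}(t,t')$. Otherwise $\eta t\le2\eta tt'=2\eta v_3v'_4$. Hence $H\le2G_{23}(t,t')+2\eta C(v',v)$.
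- For $(13,23)$, the same bound follows by reflecting the scale about $\frac12$.

Each exceptional pair consists of a type $a\in\{14,23\}$ and a type $b\in\{13,24\}$, and each such combination occurs once. The kernel $G$ in its bound is pointwise at most both $G_a$ and $G_b$. The Cauchy–Schwarz inequality for $G$ gives $\iint G\,d\mu_a\,d\mu_b\le\sqrt{E_aE_b}$.

By (3) and (15), the value of $W$ for the mean score is therefore at most
$$4\eta^{-1}W(f)+2\eta^{-2}\sum_{a,b}\sqrt{E_aE_b}\le4\eta^{-1}W(f)+\eta^{-1}\sum_{a,b}\big(\eta^{-2}E_a+E_b\big).$$
By (14), this is at most $8\eta^{-1}W(f)\le8\Delta^{1/4}W(f)$. □

### Proof of Theorem 4

(i) We improve the bounds on (4)–(6). Write $\omega_y=1/u_y$. Monotonicity and the triangle inequality give
$$\max\{\omega_i,\omega_j\}\le d(i,j)\le\omega_i+\omega_j\qquad(j<t<i).$$
If $y$ lies between $t$ and $y'$, they give
$$0\le\omega_y-\omega_{y'}\le d(y,y')\le\omega_y .$$
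Hence the ratio in (4) is at most $1$. Every path from $a$ to $h$ in (5) or (6) has length between $\max\{\omega_a,\omega_h\}$ and four times that number. The ratios there are thus at most $4$.

(ii) The score is the unique root $z$ of the decreasing function $\sum_yp_y\operatorname{sgn}(s_y-z)|s_y-z|^\alpha$. Repeat the proof of Theorem 2(i) with $u_y=|s_y-z|^\alpha$, classifying labels as above or below by the sign of $s_y-z$. Now
$$d(y,y')=|\zeta_y-\zeta_{y'}|^\alpha,\qquad\zeta_y=\frac1{z-s_y},$$
and $\zeta$ increases along $\prec$. The ratio in (4) is at most $1$. A path from $a$ to $h$ with $n$ steps has length between $d(a,h)$ and $n^{1-\alpha}d(a,h)$. So the ratios in (5) and (6) are at most $3^{|1-\alpha|}$.

(iii) Assume that $\rho=\rho(\phi;\mathbf c)$ is finite. Comparing two unit vectors shows that $s_1<\dots<s_K$. Put $\tilde c_{ji}=w_jw_i(s_i-s_j)$ and $h_{ji}=\tilde c_{ji}/c_{ji}$.

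For $j<k<i$, the score of $e_j+\tau e_i$ crosses that of $e_k$ at $\tau=\tilde c_{jk}/\tilde c_{ki}$, while $\Gamma(e_j+\tau e_i,e_k)=\tau c_{ki}/c_{jk}$. Applying (13) on both sides of the crossing gives $\rho^{-1}\le h_{jk}/h_{ki}\le\rho$.

Thus, for $1<j<i<K$, consecutive terms of the sequence $h_{1j},h_{ji},h_{iK},h_{1i}$ are within a factor $\rho$ of each other. It follows that $h_{ji}/(h_{1j}h_{1i})$ varies by a factor of at most $\rho^5$ over such pairs.

The quantity
$$\frac{\tilde c_{ji}}{\tilde c_{1j}\tilde c_{1i}}=\frac1{w_1^2}\Big(\frac1{s_j-s_1}-\frac1{s_i-s_1}\Big)$$
is additive over consecutive intervals. So, with $d(j,i)=c_{ji}/(c_{1j}c_{1i})$, the ratio
$$\sum_{j=n+1}^{2n}d(j,j+1)\Big/d(n+1,2n+1)$$
lies in $[\rho^{-5},\rho^5]$. For $c_{ji}=(i-j)^\alpha$, this ratio lies between $2^{-\alpha}n^{1-\alpha}$ and $2^{\alpha}n^{1-\alpha}$. The claim follows. □
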